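# FULLY RECURSIVE ESTIMATION OF HAMMERSTEIN SYSTEM NONLINEARITY UNDER A ROUGH INPUT DENSITY

Claude

*Autonomous unpublished manuscript*

We examine the stochastic approximation estimate of a Hammerstein system nonlinearity at a preselected point. Its only stored quantity is the estimate itself. The nonlinearity has a known Hölder smoothness $\nu>1$, and near the point the input density lies between known positive constants. With suitable deterministic, sign-changing gains, the estimate attains the optimal rate $k^{-\nu/(2\nu+1)}$ without any smoothness of the density, at all moments $k$ except an arbitrarily small prescribed fraction. The exceptions are unavoidable: if the density has smoothness $\nu_f$, the best rate valid at every moment corresponds to smoothness $\min\{\nu,\nu_f+1\}$. For $0<\nu_f<\nu-1$, the least possible worst-case error at the exceptional moments is determined up to logarithmic factors.

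**Keywords:** Hammerstein systems, on-line nonparametric identification, stochastic approximation, design adaptation, convergence analysis.

## 1. Introduction

This paper concerns the simplest on-line estimate of a system nonlinearity at a given point,

$$\theta_k=\theta_{k-1}+G_k(x_k)\,[y_k-\theta_{k-1}],\qquad \theta_0=0. \tag{1}$$

Here $(x_k,y_k)$ is the current measurement, and the *gains* $G_k$ are bounded Borel functions fixed before the experiment. The routine has two attractions:

- *One stored number.* No auxiliary statistics are kept.
- *No quotient.* Nothing is divided by a random quantity.

Révész (1977) studied (1) with kernel gains. Mokkadem *et al.* (2009) showed that it reaches the rate $k^{-2/5}$ when both the regression function and the input density are twice differentiable. For stochastic approximation in Hammerstein systems, see Greblicki (2002) and Mu *et al.* (2017).

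Our starting point is the work of Śliwiński (2010). His semirecursive quotient algorithm has a guaranteed rate governed by the least of three numbers: the smoothness $\nu$ of the nonlinearity, the smoothness $\nu_f$ of the input density, and the number $p$ of vanishing moments of the wavelet. He also writes down a wavelet version of (1), his Eqn. (5), and expects it to be slightly slower. His Remark 6 attributes the dependence on $\nu_f$ to the quotient form. The remedies listed there are rectangular and Haar kernels, which do not exploit high smoothness, and order statistics, which require all measurements to be stored.

The standard remedy in statistics is local polynomial fitting (Stone, 1980; Fan, 1992). It can be computed recursively (Vilar-Fernández and Vilar-Fernández, 1998; Gu and Lafferty, 2012), but it maintains a vector and a moment matrix whose sizes grow with $\nu$. The routine (1) has no place to keep such information.

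We therefore ask *whether the fully recursive algorithm can exploit high smoothness of the nonlinearity when the input density is rough*. For known smoothness indices and known positive bounds on the density, the answer is as follows.

- *It can.* For every $\nu>1$, suitable gains give the optimal rate, with no logarithmic loss and with no continuity of the density. This holds outside an arbitrarily small prescribed fraction of moments (Theorem 1).
- *It cannot do so at every moment.* The best rate valid for all $k$ corresponds exactly to $\min\{\nu,\nu_f+1\}$ (Theorem 4).
- *The estimate must make excursions.* If $\nu>\nu_f+1$, optimal accuracy at moment $k$ forces earlier worst-case errors of order at least $k^{-1/(2\nu+1)}$ (Theorem 3). If $\nu_f>0$, errors of this order suffice, up to logarithms (Theorem 2).

To our knowledge, (1) was not previously known to attain the optimal rate for any $\nu>\nu_f+1$.

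The construction relies on the fact that updates with different gains do not commute. Using commutators to generate new motions is classical in control (Sussmann and Liu, 1991; Dürr *et al.*, 2013) and in computation with few registers (Ben-Or and Cleve, 1992). We also use the standard Poisson summation approach to exponentially accurate quadrature (Trefethen and Weideman, 2014). Our contribution is to perform a local polynomial bias correction by these means while increasing the variance only by a constant factor.

## 2. Problem statement

The system is

$$y_k=\sum_{i\ge0}\lambda_i m(x_{k-i})+z_k .$$

As usual (Greblicki and Pawlak, 1986), the identified function is

$$\mu(x)=E(y_k\mid x_k=x)=\lambda_0m(x)+Em(x_1)\sum_{i>0}\lambda_i .$$

We take $0$ as the estimation point. For $s>0$ and $l=\lceil s\rceil-1$, let

$$\|g\|_s=\max_{j\le l}\sup|g^{(j)}|+\sup_{u\neq u'}\frac{|g^{(l)}(u)-g^{(l)}(u')|}{|u-u'|^{s-l}},$$

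and let $\|g\|_0=\sup|g|$. All suprema are over $[-1,1]$. For known $\nu>1$, $\nu_f\ge0$ and $B\ge4$, we assume the following.

1. The nonlinearity satisfies $\|\mu\|_\nu\le B$ and $Em^2(x_1)\le B$.
2. The impulse response is unknown, and $\sum_i|\lambda_i|\le B$.
3. The input is i.i.d. with a density $f$ such that $\|f\|_{\nu_f}\le B$ and $f\ge1/B$ on $[-1,1]$.
4. The noise has zero mean, is independent of the input, and $\sup_i\sum_j|Ez_iz_j|\le B$.

For $\nu_f=0$, the density may be discontinuous everywhere. The quality of (1) is measured by

$$e_k=\sup\big(E[\theta_k-\mu(0)]^2\big)^{1/2},$$

where the supremum is over all systems satisfying Assumptions 1–4.

**Remark 1.** The class contains the memoryless systems with uniform input and white Gaussian noise. By the classical lower bound, every estimate, on-line or not, has a worst-case error of at least $ck^{-\nu/(2\nu+1)}$ (Stone, 1980; see also Tsybakov, 2009, Section 2.5).

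## 3. On-line algorithm

Write $\langle g\rangle=Eg(x_1)$ and $\rho(t)=(1-e^{-t})/t$, with $\rho(0)=1$. Running (1) for $n$ steps with the gain $g/n$ approximates the time-one flow of the equation $\dot\theta=\langle g(\mu-\theta)\rangle$. This flow is the affine map

$$S_g(\theta)=e^{-\langle g\rangle}\theta+\rho(\langle g\rangle)\langle g\mu\rangle .$$

Thus $S_{g/n}^{\,n}=S_g$ and $S_{-g}=S_g^{-1}$. If $\langle g\rangle\ne0$, the fixed point of $S_g$ is the quotient $\bar\mu_g=\langle g\mu\rangle/\langle g\rangle$. A recursion with a fixed kernel therefore inherits the density-dependent bias of quotient algorithms.

A *word* is a composition $W=S_{g_1}\cdots S_{g_N}$, whose factors we call *letters*. It is executed from right to left. The letter $S_{g_t}$ is given $n_t$ consecutive measurements and the gain $g_t/n_t$.

Let $[U,V]=UVU^{-1}V^{-1}$. For $U\theta=a\theta+\alpha$ and $V\theta=b\theta+\beta$, this is the shift by $(1-b)\alpha-(1-a)\beta$. We use two rules.

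- **Rule 1.** If $\langle g'\rangle\neq0$, then $[S_g,S_{g'}]$ is the shift by $(1-e^{-\langle g'\rangle})\,\rho(\langle g\rangle)\,\langle g(\mu-\bar\mu_{g'})\rangle$.
- **Rule 2.** If $X$ is the shift by $\xi$ and $U$ has slope $a$, then $UXU^{-1}$ is the shift by $a\xi$, and $[X,U]$ is the shift by $(1-a)\xi$.

The first rule adds a local contrast of $\mu$ to the stored number. The second multiplies that contrast by a functional of the unknown density. In both cases the previous content of the memory is restored, up to the added shift.

Our words combine two *subroutines*: a contraction towards a local quotient, and a collection of shifts which cancel its bias. They are constructed explicitly in the Appendix.

Fix $\eta\in(0,1)$. For each sufficiently large $j$, a new word is executed at the moments

$$2^j<k\le2^j+\lfloor\eta2^{j-1}\rfloor .$$

At all other moments the gain is zero. Let $\mathcal E_\eta$ be the union of these blocks. It contains at most $\eta k$ of the first $k$ moments, for every $k$.

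### 3.1. Algorithm properties

The first theorem removes the smoothness of the density from the rate.

**Theorem 1.** *Let Assumptions 1–4 hold with $\nu_f=0$, and let $\eta\in(0,1)$. There are gains and a constant $C$, depending only on $\nu$, $B$ and $\eta$, such that*

$$e_k\le Ck^{-\nu/(2\nu+1)}\qquad\text{for all }k\notin\mathcal E_\eta. \tag{2}$$

*The same bound can be attained at any single moment $k$ specified in advance, with $C$ independent of $k$.*

This construction does not control the estimate inside $\mathcal E_\eta$. An arbitrarily small Hölder exponent of the density allows such control.

**Theorem 2.** *Let Assumptions 1–4 hold with $\nu_f>0$, and let $\eta\in(0,1)$. There are gains and a constant $C$, depending only on $\nu$, $\nu_f$, $B$ and $\eta$, such that (2) holds and*

$$e_k\le Ck^{-1/(2\nu+1)}(\ln k)^C\qquad\text{for all }k\ge3. \tag{3}$$

When $\nu>\nu_f+1$, the power of $k$ in (3) cannot be improved.

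**Theorem 3.** *Let Assumptions 1–4 hold with $\nu>\nu_f+1$. For every $A>0$ there are $c>0$ and $k_0$ such that, for arbitrary gains and every $k\ge k_0$,*

$$e_k\le Ak^{-\nu/(2\nu+1)}\quad\Longrightarrow\quad\Big(\frac1k\sum_{i=1}^ke_i^2\Big)^{1/2}\ge ck^{-1/(2\nu+1)} .$$

The last theorem gives the best rate when no moment may be excluded. Its upper bound comes from the classical choice of gains.

**Theorem 4.** *Let Assumptions 1–4 hold, and put $\nu_0=\min\{\nu,\nu_f+1\}$. Some gains give $e_k=O(k^{-\nu_0/(2\nu_0+1)})$, and no gains give $e_k=o(k^{-\nu_0/(2\nu_0+1)})$.*

*Proof.* See Appendix. ■

**Example 1.** Let $\nu=3$ and $\nu_f=1/2$. Theorem 2 of Śliwiński (2010) guarantees the rate $k^{-1/4}$ for the quotient algorithm. The best rate of (1) valid at all moments is $k^{-3/8}$. With $\eta=0.01$, our Theorem 2 gives the optimal rate $k^{-3/7}$ at 99% of the moments. At the remaining ones the worst-case error reaches the order $k^{-1/7}$, up to logarithms. ♦

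**Remark 2.** If a second number may be stored, one can copy $\theta_k$ at the end of each block and report the copy. The reported value then has the optimal rate at every moment, for every $\nu>1$ and with $\nu_f=0$.

## 4. Final remarks

Table 1 compares the algorithms through the index $s$ in the rate $k^{-s/(2s+1)}$.

*Table 1. Rates of on-line algorithms at a preselected point.*

| Algorithm | Stored for the point | Index $s$ | Moments |
|---|---|---|---|
| Wavelet quotient (Śliwiński, 2010) | two sums | at least $\min\{\nu,\nu_f,p\}$ | all |
| Local polynomial fit | a vector and a matrix | $\nu$ | all |
| Recursion (1), Theorem 4 | one number | exactly $\min\{\nu,\nu_f+1\}$ | all |
| Recursion (1), Theorems 1 and 2 | one number | $\nu$ | outside $\mathcal E_\eta$ |

Thus storing a single number does not by itself make the rate depend on the smoothness of the density. For (1), that dependence appears when the stored number must be accurate at every moment.

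The results are asymptotic. The constants are not optimized, and no advantage is claimed for moderate sample sizes. The gains in Theorems 1 and 2 change sign and shape, so they are not multiples of a single wavelet kernel. Two questions remain open: the logarithmic factor in (3), and the least size of the excursions when $\nu_f=0$.

## Appendix

## Proofs of Theorems

We first reduce Theorems 1 and 2 to the construction of suitable words. We then construct the words, starting with the easier case $\nu_f>0$. Theorems 3 and 4 are proved last.

For the upper bounds we subtract $\mu(0)$ from $\mu$, $y_k$ and $\theta_k$, which leaves the recursion unchanged. Hence we may assume that

$$\mu(0)=0,\qquad |\mu(u)|\le C|u|\ \text{ on }[-1,1],\qquad\langle\mu^2\rangle\le C,$$

and that the initial value is bounded by $B$. Moreover, $y_k=\mu(x_k)+\varepsilon_k$, where

$$\varepsilon_k=z_k+\sum_{l\ge1}\lambda_l\tilde m(x_{k-l}),\qquad \tilde m=m-Em(x_1).$$

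Constants $c,C>0$ and $O$-terms are uniform over the class. A quantity is *known* if it does not depend on the system. For a sufficiently large block length $n$, put

$$h=n^{-1/(2\nu+1)},\qquad \ell=\lceil\nu\rceil-1,\qquad T=\lceil2B\ln n\rceil .$$

The symbol $\Lambda$ stands for a power $(\ln n)^C$, which may change from line to line. We write $g^{[h]}(u)=h^{-1}g(u/h)$.

### Stochastic error

**Lemma 1.** *Consider $n$ steps of (1), started from a square integrable $\theta_0$ independent of $x_1,\dots,x_n$. Let each $G_i$ be constant or supported in $[-1,1]$, and let $\sum_i\langle G_i^2\rangle\le1$. Put $\tau_0=0$, $\tau_i=S_{G_i}(\tau_{i-1})$ and $\pi_i=\exp(-\sum_{j=i+1}^n\langle G_j\rangle)$. Then*

$$E(\theta_n-\tau_n)^2\le C\pi_0^2E\theta_0^2+C\sum_{i=1}^n\langle G_i^2\rangle\,\pi_{i-1}^2(1+\tau_{i-1}^2). \tag{4}$$

*Proof.* Define

$$\xi_i=G_i(x_i)[\mu(x_i)-\tau_{i-1}]-\langle G_i(\mu-\tau_{i-1})\rangle,$$

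$$r_i=[1-\rho(\langle G_i\rangle)]\,\langle G_i(\mu-\tau_{i-1})\rangle,\qquad \Pi_i=\prod_{j=i+1}^n[1-G_j(x_j)].$$

Solving the recursion for $\theta_i-\tau_i$ gives

$$\theta_n-\tau_n=\Pi_0\theta_0+\sum_i\Pi_i\xi_i+\sum_i\Pi_iG_i(x_i)\varepsilon_i+\sum_i\Pi_ir_i .$$

By independence,

$$E\Pi_i^2=\prod_{j>i}\big(1-2\langle G_j\rangle+\langle G_j^2\rangle\big)\le e\pi_i^2 .$$

Also $\pi_i\le e\pi_{i-1}$. The term $\Pi_0\theta_0$ gives the first term of (4).

The variables $\Pi_i\xi_i$ are orthogonal, because $\xi_i$ is centered and independent of all later inputs. Further, $E\xi_i^2\le C\langle G_i^2\rangle(1+\tau_{i-1}^2)$.

The weight $w_i=\Pi_iG_i(x_i)$ depends only on $x_i,\dots,x_n$. For each fixed $l\geq1$, the variables $w_i\tilde m(x_{i-l})$ are therefore orthogonal for the same reason. Minkowski's inequality in $l$ and Assumptions 1, 2 and 4 give $E(\sum_iw_i\varepsilon_i)^2\le C\sum_iEw_i^2$.

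Finally, $|r_i|\le C\langle G_i^2\rangle(1+|\tau_{i-1}|)$. The last sum is bounded as in (4) by the Minkowski and Cauchy–Schwarz inequalities, since $\sum_i\langle G_i^2\rangle\le1$. ■

### From words to gains

A *cut* of $W=S_{g_1}\cdots S_{g_N}$ at the letter $t$ is a factorization $W=VV'$ with $V=S_{g_1}\cdots S_{g_{t-1}}S_{sg_t}$ and $0\le s\le1$. Here $V'$ has already been executed and $V$ remains to be executed. Let $\pi$ be the slope of $V$, and let $\tau=V'(0)$.

Call a word with known functions $g_t$ *admissible* if the following hold throughout the class.

- (i) $N\le\Lambda$, each $g_t$ is constant or supported in $[-1,1]$, and $\langle g_t^2\rangle\le\Lambda/h$.
- (ii) The slope of $W$ is at most $1/n$, and $W(0)=O(h^\nu)$.
- (iii) There are known *costs* $b_t$, with $\sum_tb_t\le C$, such that $(h\langle g_t^2\rangle)^{1/2}\pi(1+|\tau|)\le b_t$ at every cut at the letter $t$.

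Execute such a word with

$$n_t=\Big\lfloor\frac{n(b_t+1/N)}{1+\sum_sb_s}\Big\rfloor,$$

and use zero gain in the leftover steps. Then $n_t\ge cn(b_t+1/N)$, so

$$\sum_i\langle G_i^2\rangle=\sum_t\frac{\langle g_t^2\rangle}{n_t}\le\frac{\Lambda}{nh}\le1 .$$

The sum in (4) is at most $\sum_tb_t^2/(hn_t)\le C/(nh)=Ch^{2\nu}$. Consequently,

$$(E\theta_n^2)^{1/2}\le Ch^\nu+Cn^{-1}(E\theta_0^2)^{1/2}. \tag{5}$$

This is the required bound at a single prescribed moment.

Now apply (5) to the consecutive blocks of $\mathcal E_\eta$. The initial value of each block is independent of the inputs in that block. If the first block is long enough that $C/n\le1/2$, the errors at the ends of the blocks are bounded. A second use of (5) gives (2). It remains to construct admissible words and to verify (3).

### Hölder densities: Theorem 2

Put $\kappa=\min\{\nu_f,1\}$ and fix an integer $J>\nu/\kappa$. Let $H=Lh$, where $L$ is a power of $\ln n$ chosen in Step 4. The exponents in $\Lambda$ up to that step do not depend on this choice.

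*Step 1: A formula for the bias.* Let $p_0,\dots,p_\ell$ be polynomials on $[0,1]$, extended by zero, such that $\int p_j(t)t^a\,dt=1_{\{j=a\}}$ for $0\le j,a\le\ell$. Put

$$K=p_0^{[h]},\qquad v=\langle K\rangle,\qquad\bar\mu=\bar\mu_K .$$

Since $v=f(0)+O(h^\kappa)$, we have $1/(2B)\le v\le2B$. For $1\le j,a\le\ell$, define

$$\alpha_a=\langle(t^ap_0)^{[h]}\rangle,\qquad\beta_j=\langle p_j^{[H]}\rangle,\qquad\gamma_{ja}=\langle(t^ap_j)^{[H]}-1_{\{j=a\}}K\rangle .$$

List all these numbers as $s_i=\langle\phi_i\rangle$ and write $s=(s_i)$. Each $\phi_i$ has integral zero, a bounded $L^1$ norm and support in $[0,H]$. Hence $s_i=O(H^\kappa)$.

Write $\mu(u)=\sum_{a=1}^\ell q_a(u/H)^a+O(|u|^\nu)$ and $Y_j=\langle p_j^{[H]}(\mu-\bar\mu)\rangle$. Then $Y_j=O(1)$, and

$$\bar\mu=v^{-1}\sum_aL^{-a}\alpha_aq_a+O(h^\nu),$$

$$Y_j=vq_j+\sum_a\big(\gamma_{ja}-v^{-1}L^{-a}\beta_j\alpha_a\big)q_a+O(H^\nu).$$

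Solve the second system for $q$ by the Neumann series, keep $J$ terms, and substitute into the first equation. The new errors are $O(H^{\nu+\kappa}+H^{J\kappa})=O(h^\nu)$. Thus

$$\bar\mu=\sum_{j=1}^\ell\sum_{r=1}^{2J}v^{-r}Q_{jr}(s)Y_j+O(h^\nu), \tag{6}$$

where the $Q_{jr}$ are known polynomials with bounded degrees and coefficients.

*Step 2: Negative powers of $v$.* Take $M=\lceil\ln n\rceil$ Chebyshev nodes in each of the intervals $[0,1],\dots,[T-1,T]$. Denote all the nodes by $t_1<\dots<t_{N_0}$, where $N_0=TM$, and put $\sigma=1/N_0$. We have

$$\frac{v^{-r}}{1-e^{-\sigma v}}=\int_0^\infty e^{-tv}\omega_r(t)\,dt,\qquad\omega_r(t)=\sum_{0\le i\le t/\sigma}\frac{(t-i\sigma)^{r-1}}{(r-1)!}\le\frac{(1+t)^r}{\sigma}.$$

The integral over $t>T$ is at most $\Lambda/n$. On each remaining unit interval, replace $t\mapsto e^{-tv}$ by its interpolating polynomial. The interpolation error is at most $(2B)^M/M!\le1/n$, and the fundamental polynomials for Chebyshev nodes are bounded by $2$.

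The integral therefore equals $\sum_dw_{rd}e^{-t_dv}+O(\Lambda/n)$, with known weights $|w_{rd}|\le\Lambda$. By (6),

$$\bar\mu=\sum_{d=1}^{N_0}e^{-t_dv}\,\Xi_d+O(h^\nu),\qquad\Xi_d=(1-e^{-\sigma v})\sum_j\tilde Q_{jd}(s)Y_j, \tag{7}$$

where the known polynomials $\tilde Q_{jd}$ have bounded degrees and coefficients at most $\Lambda$ in modulus.

*Step 3: Realizing the shifts.* Consider a monomial $a\,s_{i_1}\cdots s_{i_r}$ with $r<J$ and $|a|\le\Lambda$. Start from

$$X=[S_g,S_{\sigma K}],\qquad g=a\sigma^{-r}p_j^{[H]},$$

and replace $X$ successively by $[X,S_{\sigma\phi_i}]$ for $i=i_1,\dots,i_r$. By Rules 1 and 2, the result is the shift by

$$(1-e^{-\sigma v})Y_j\cdot a\,s_{i_1}\cdots s_{i_r}\cdot\rho(a\sigma^{-r}\beta_j)\prod_{l=1}^r\rho(\sigma s_{i_l}).$$

The arguments of $\rho$ tend to zero. Hence the multiplier of $(1-e^{-\sigma v})Y_j$ is the desired monomial, plus known monomials of degrees $r+1,\dots,J-1$ with coefficients at most $\Lambda$, plus $O(\Lambda H^{J\kappa})$.

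To realize $-\tilde Q_{jd}$, treat the degrees $0,1,\dots,J-1$ in turn. At each degree, realize the monomials of that degree in the current residual polynomial, and subtract their expansions from it. This creates only terms of higher degree. After $J$ rounds we obtain a word $X_d$, with $O(1)$ letters, which is the shift by $-\Xi_d+O(\Lambda H^{J\kappa})$.

*Step 4: The word.* Put

$$W=S_{t_1K}\,X_1\,S_{(t_2-t_1)K}\,X_2\cdots X_{N_0}\,S_{(T-t_{N_0})K}.$$

Its slope is $e^{-Tv}\le1/n$. By (7),

$$W(0)=(1-e^{-Tv})\bar\mu+\sum_de^{-t_dv}X_d(0)=O(h^\nu).$$

Thus (ii) holds, and (i) is immediate.

Each $X_d$ has slope one and consists of $O(1)$ letters with $|\langle g\rangle|\le1$. The other letters are contractions. Hence every contiguous part of the execution has slope at most $C$. Each letter satisfies $|\langle g\mu\rangle|\le\Lambda H$, so $|\tau|\le\Lambda H$ at every cut.

There are three kinds of costs.

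- The letter $S_{(t_{d+1}-t_d)K}$ costs $C(t_{d+1}-t_d)e^{-t_d/(2B)}$, where $t_0=0$ and $t_{N_0+1}=T$. These costs have a bounded sum, since the gaps are at most $2$.
- Each of the $O(N_0)$ letters $S_{\pm\sigma K}$ and $S_{\pm\sigma\phi_i}$ costs $C\sigma=C/N_0$.
- Each remaining letter uses a multiple of some $p_j^{[H]}$ and costs $\Lambda L^{-1/2}$.

Choose $L$ so that the costs of the last kind sum to at most one. Then $W$ is admissible, and (2) follows.

Finally, apply Lemma 1 to the first $i$ steps of the block. All slopes are bounded, so

$$(E\theta_i^2)^{1/2}\le\Lambda H+\Lambda(nh)^{-1/2}+C(E\theta_0^2)^{1/2}.$$

Here $H\le\Lambda h$, and the initial error of the block is $O(h^\nu)$ by (5). This proves (3). ■

### Arbitrary bounded densities: Theorem 1

The numbers $s_i$ are no longer small, so the Neumann series is unavailable. We expand the inverse moment matrix into exponentials instead. Using several bandwidths keeps the total cost bounded.

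*Step 1: The bias at several scales.* Redefine

$$J=\lceil\tfrac12\log_2(1/h)\rceil,\qquad h_j=2^jh,\qquad H=h_{J+1}\asymp\sqrt h .$$

For $0\le j\le J+1$ and $0\le a\le2\ell$, put

$$g_{ja}=(t^a1_{[0,1]})^{[h_j]},\qquad v_{ja}=\langle g_{ja}\rangle,\qquad\bar\mu_{ja}=\bar\mu_{g_{ja}} .$$

Let $v_j=(v_{ja})_a$ and $M(v_j)=(v_{j,a+b})_{0\le a,b\le\ell}$. By Assumption 3, for a known $c_0>0$, every $v_j$ lies in the compact convex set

$$\mathcal K=\{v:\ c_0\le v_a\le B\text{ for all }a,\ \ M(v)\succeq c_0I\}.$$

Define

$$D_j=\sum_{a,b=1}^\ell2^{-ja}\,\frac{v_{0a}}{v_{00}}\,[M(v_j)^{-1}]_{ab}\,v_{jb}\,(\bar\mu_{jb}-\bar\mu_{j0}).$$

Write $\mu(u)=\sum_{a=1}^\ell q_au^a+O(|u|^\nu)$. The sum $\sum_b[M(v_j)^{-1}]_{ab}v_{jb}(\bar\mu_{jb}-\bar\mu_{j0})$ is the coefficient of $(u/h_j)^a$ in the $f$-weighted least squares fit of $\mu-\bar\mu_{j0}$ on $[0,h_j]$. It therefore equals $q_ah_j^a+O(h_j^\nu)$. Since $\bar\mu_{00}=\sum_aq_ah^av_{0a}/v_{00}+O(h^\nu)$, we obtain

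$$D_j=\bar\mu_{00}+O(2^{j(\nu-1)}h^\nu).$$

Put $\chi_{-1}=0$ and, for $0\le j\le J$,

$$\chi_j=\prod_w\big[1+4^{-\nu j}\cos(w/(2B))\big]^{-1},$$

where $w$ runs over the $d=3(2\ell+1)$ coordinates of $(v_0,v_j,v_{j+1})$. Then $\chi_j=1+O(4^{-\nu j})$ and $4^{-\nu J}\le h^\nu$. Consequently,

$$\sum_{j=0}^J\chi_jD_j-\sum_{j=0}^{J-1}\chi_jD_{j+1}=\sum_{j=0}^J(\chi_j-\chi_{j-1})D_j=\bar\mu_{00}+O(h^\nu). \tag{8}$$

By Rule 1, the word $[S_{g_{jb}},S_{g_{j0}}]$ is the shift by

$$Z_{jb}=(1-e^{-v_{j0}})(1-e^{-v_{jb}})(\bar\mu_{jb}-\bar\mu_{j0}).$$

For each $j$, the left side of (8) thus contains at most $2\ell$ terms of the form $2^{-j}\Phi(v_0,v_j,v_{j+1})Z$. Here $Z$ is some $Z_{jb}$ or $Z_{j+1,b}$, and $\Phi$ is a known function of $d$ variables.

*Step 2: Exponential sums.* Consider $\Phi(x+\mathrm iy)$ for $y\in\mathbb R^d$ and $x$ within a small fixed distance $2\delta$ of $\mathcal K^3$. The Hermitian parts of the moment matrices are then at least $c_0I/2$, so their inverses have norms at most $2/c_0$. The denominators $v_{00}$ and $1-e^{-w}$ are bounded away from zero. Moreover,

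$$\operatorname{Re}\cos(w/(2B))\ge\tfrac14e^{|\operatorname{Im}w|/(2B)} .$$

Hence $\Phi$ is holomorphic in this region, and

$$|\Phi(x+\mathrm iy)|\le C(1+|y|)^2\min\{1,4^{\nu j}e^{-c|y|}\}. \tag{9}$$

In particular, $\int|\Phi(x+\mathrm iy)|\,dy\le C(1+j)^{d+2}$.

Let $P=C_1\ln n$. Poisson summation gives

$$\sum_{l\in\mathbb Z^d}\Phi(x+\mathrm iPl)=\sum_{\alpha\in(2\pi/P)\mathbb Z^d}c_\alpha e^{-\alpha\cdot x},\qquad c_\alpha=P^{-d}\int\Phi(x+\mathrm iy)e^{\alpha\cdot(x+\mathrm iy)}dy .$$

By (9), the terms with $l\ne0$ sum to $O(1/n)$ if $C_1$ is large enough. The coefficients $c_\alpha$ are real by conjugate symmetry, and they do not depend on $x$ by Cauchy's theorem. Computing them at $x-\delta\alpha/|\alpha|$ (at $x$ if $\alpha=0$) yields

$$|c_\alpha|\max_{x\in\mathcal K^3}e^{-\alpha\cdot x}\le CP^{-d}(1+j)^{d+2}e^{-\delta|\alpha|}. \tag{10}$$

Call $2^{-j}$ times the left side of (10) the *weight* of the term. Discard the terms with $|\alpha|>C_2\ln n$, for a large $C_2$, and then those of weight less than $1/n$. The total error is at most $\Lambda/n$, and at most $\Lambda$ terms remain. We index them by $i$.

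For each term, $\alpha\cdot(v_0,v_j,v_{j+1})=\langle\Gamma_i\rangle$, where $\Gamma_i$ is the corresponding linear combination of the functions $g_{0a}$, $g_{ja}$ and $g_{j+1,a}$. Thus (8) becomes

$$\bar\mu_{00}=\sum_ia_ie^{-\langle\Gamma_i\rangle}Z_i+O(h^\nu), \tag{11}$$

with known real coefficients $a_i$. Put

$$N_i=\lfloor|\alpha|\rfloor+1,\qquad\gamma_i=\min_{x\in\mathcal K^3}\alpha\cdot x,\qquad w_i=|a_i|e^{-\gamma_i}.$$

The number $w_i$ is the weight of the term. By (10) and the convergence of $\sum_j2^{-j}(1+j)^{d+2}$,

$$\gamma_i\le\langle\Gamma_i\rangle,\qquad|\gamma_i|\le CN_i\le\Lambda,\qquad w_i\ge\frac1n,\qquad\sum_iw_iN_i\le C. \tag{12}$$

*Step 3: The word.* A constant gain has a known mean, which allows multiplication by a known number. With $g_*=g_{J+1,0}$ and $r>0$, put

$$R_r=S_{Tg_*}\,S_{-\ln r}\,S_{-Tg_*}.$$

This word has slope exactly $r$, and $R_r^{-1}=R_{1/r}$. It fixes the point $S_{Tg_*}(\langle\mu\rangle)=O(H)$, so $R_r(0)=(1-r)\,O(H)$. Define

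$$U_i=R_{w_i}\big(S_{\Gamma_i/N_i}\,R_{\exp(\gamma_i/N_i)}\big)^{N_i}.$$

The slope of $U_i$ is $|a_i|e^{-\langle\Gamma_i\rangle}$. Let $X_i$ be the four-letter commutator, or its inverse, which shifts by $-\operatorname{sgn}(a_i)Z_i$. Put

$$W=\Big(\prod_iU_iX_iU_i^{-1}\Big)\,(S_{g_{00}})^T .$$

By Rule 2 and (11), $W$ satisfies (ii). Condition (i) follows from (12).

*Step 4: The costs.* Call a letter *ordinary* if it lies outside all the words $R_r$. For such letters,

$$\langle|g|\rangle\le C,\qquad\langle g^2\rangle\le C/h,\qquad|\langle g\mu\rangle|\le CH .$$

At any cut $W=VV'$ we have $\pi\tau=W(0)-V(0)$. We bound $\pi$ and $V(0)$ by building $V$ from the left.

Each complete factor $U_iX_iU_i^{-1}$ has slope one. After $R_{w_i}$ and $l$ of the pairs in $U_i$, the slope is

$$w_i\exp\{l(\gamma_i-\langle\Gamma_i\rangle)/N_i\}\le w_i .$$

The word $U_i^{-1}$ retraces these slopes. Hence $\pi\le Cw_i$ at all the $O(N_i)$ ordinary letters of this factor. At the $l$-th letter of $(S_{g_{00}})^T$ we have $\pi\le Ce^{-l/B}$. Inside a word $R_r$, the slope does not exceed the larger of its values at the two ends. In particular, $\pi\le C$ at every cut.

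Appending an ordinary letter, or part of one, changes $V(0)$ by $O(H)$. Appending a complete $R_r$ changes it by $(\pi-\pi r)\,O(H)=O(H)$. Therefore $\pi|\tau|\le\Lambda H$ at every cut at an ordinary letter. The total cost of these letters is at most

$$C\sum_iw_iN_i+C\sum_le^{-l/B}+\Lambda H\le C .$$

Appending any letter, or part of one, changes $V(0)$ by at most $C|\langle g\mu\rangle|\le\Lambda$. Thus $\pi|\tau|\le\Lambda$ at every cut. The letters inside the words $R_r$ satisfy $\langle g^2\rangle\le\Lambda/H$, so their total cost is at most $\Lambda\sqrt{h/H}$, which tends to zero.

This proves (iii). Hence $W$ is admissible, and Theorem 1 follows. ■

### Lower bounds: Theorems 3 and 4

We return to the original variables, with $\theta_0=0$. Put $\bar e_k^{\,2}=k^{-1}\sum_{i=1}^ke_i^2$. We show that, for arbitrary gains and every $h\in(0,1]$,

$$e_k\Big(h^{-\nu_f-1}+\sqrt{kh}+\bar e_k\sqrt{k/h}\Big)\ge c. \tag{13}$$

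Consider memoryless systems with standard white Gaussian noise. Let $f_0$ be the uniform density on $[-1,1]$, and let $\langle\cdot\rangle$ refer to $f_0$. Put $P_i=\prod_{j=i+1}^k(1-\langle G_j\rangle)$, which is the mean of $\Pi_i$.

The system with $\mu\equiv1$ has bias $-P_0$. The system with $\mu\equiv0$ has mean square error $\sum_iE\Pi_i^2\langle G_i^2\rangle$. Hence

$$|P_0|\le e_k,\qquad\sum_{i=1}^kP_i^2\langle G_i^2\rangle\le e_k^2. \tag{14}$$

Let $\psi$ be a smooth even function with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put

$$\psi_h(u)=\psi(u/h),\qquad\phi(u)=\psi_h(u)/u,\qquad\epsilon=c_1h^{\nu_f+1}.$$

The function $\phi$ is odd, and $\|\phi\|_{\nu_f}\le Ch^{-\nu_f-1}$ by scaling. For a small $c_1$, the function $f_1=f_0(1+\epsilon\phi)$ is therefore a density satisfying Assumption 3.

Take $\mu(u)=u$, and let $a_i$ and $a_i'$ be the means of $\theta_i$ under $f_0$ and $f_1$. Then $a_0=a_0'=0$, $|a_i|,|a_i'|\le e_i$, and

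$$a_i=a_{i-1}+\langle G_i(u-a_{i-1})\rangle,\qquad a_i'=a_{i-1}'+\langle G_i(u-a_{i-1}')(1+\epsilon\phi)\rangle .$$

Since $u\phi=\psi_h$, the numbers $d_i=1-(a_i'-a_i)/\epsilon$ satisfy

$$d_0=1,\qquad d_i=(1-\langle G_i\rangle)d_{i-1}+\langle G_i(1-\psi_h+a_{i-1}'\phi)\rangle .$$

We have $\langle(1-\psi_h)^2\rangle\le2h$ and $\langle\phi^2\rangle\le1/h$. Solve the last recursion and apply the Cauchy–Schwarz inequality together with (14). This gives

$$1-\frac{2e_k}{\epsilon}\le d_k\le e_k\Big(1+\sqrt{2kh}+\bar e_k\sqrt{k/h}\Big),$$

which proves (13).

For Theorem 3, take $h=\delta k^{-1/(2\nu+1)}$, where $\delta\le1$ and $A\sqrt\delta\le c/3$. Because $\nu>\nu_f+1$, the first term in (13) is at most $c/3$ for large $k$. The second is at most $A\sqrt\delta\le c/3$. The third is at most $A\delta^{-1/2}k^{1/(2\nu+1)}\bar e_k$, and it must be at least $c/3$. This is the assertion.

For the lower bound in Theorem 4, the case $\nu_0=\nu$ is Remark 1. If $\nu_0=\nu_f+1$, take $h=k^{-1/(2\nu_0+1)}$. Then (13) reads

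$$e_kh^{-\nu_0}(2+\bar e_k/h)\ge c .$$

If $e_k=o(k^{-\nu_0/(2\nu_0+1)})$, then $\bar e_k=O(h^{\nu_0})=O(h)$, and the left side tends to zero. This is a contradiction. ■

### Upper bound in Theorem 4

Normalize again so that $\mu(0)=0$, and put $h_k=k^{-1/(2\nu_0+1)}$. Let $K_k=p_0^{[h_k]}$ if $\nu_f>0$, and $K_k=1_{[0,1]}^{[h_k]}$ if $\nu_f=0$. For large $k$ we have $\langle K_k\rangle\ge1/(2B)$.

Near zero, $\mu f$ is a polynomial of degree less than $\nu_0$ without a constant term, plus $O(|u|^{\nu_0})$. Hence $\langle K_k\mu\rangle=O(h_k^{\nu_0})$.

Take $G_k=2BK_k/k$ for $k\ge k_0$, and zero gains before that. Since $\langle G_k^2\rangle\le C/(k^2h_k)$ is summable, Lemma 1 applies if $k_0$ is large. For the horizon $k$ we have $\pi_i\le C(i+1)/k$, and therefore

$$|\tau_k|\le\frac Ck\sum_{i\le k}h_i^{\nu_0}\le Ch_k^{\nu_0},\qquad E(\theta_k-\tau_k)^2\le\frac C{k^2}\sum_{i\le k}\frac1{h_i}\le Ch_k^{2\nu_0}.$$

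Thus $e_k\le Ck^{-\nu_0/(2\nu_0+1)}$ for all $k$. ■
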